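# Communication-Optimal Decentralized Linear Classification: Few Rounds Cost No Extra Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that trains a classifier pays for the bits it transmits and for the rounds it waits. For data that are linearly separable with margin $\gamma$, known methods save one resource at the expense of the other. Coordinate methods send $\tilde O(\gamma^{-2})$ bits per link over as many rounds, while the fastest matrix-game solver takes $\tilde O(\gamma^{-2/3})$ steps and needs a whole model at each of them. We show that this trade-off is not inherent. We propose a sketched implicit gradient descent/ascent algorithm (SI-GDA) that leaves the dual variable uncompressed and transmits only sketches of the primal one. It finds a separator with $\tilde O(\gamma^{-2})$ bits per link in total, the cost of broadcasting one classifier, and it does so in $\tilde O(\gamma^{-2/3})$ rounds. On every connected graph, the traffic is optimal up to logarithmic factors, and so is the time among protocols that send polynomially fewer bits than there are examples. For the empirical risk of any convex Lipschitz loss, the same algorithm reaches accuracy $\epsilon$ with the optimal $\tilde O(\epsilon^{-2})$ bits in $\tilde O(\epsilon^{-1/2})$ rounds.

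## 1 Introduction

When training data are spread over a network, bandwidth limits how much the nodes can exchange, and latency limits how often they can interact. Balcan et al. (2012) proposed to study the trade-off between these two resources, with large-margin linear separators as a central case.

Suppose that the examples lie in the unit ball and are separable with margin $\gamma$. Describing a separator takes $\Omega(\gamma^{-2})$ bits in the worst case. After a random projection, the coordinate method of Jin et al. (2018) essentially stays within this budget, but it spends a round on every coordinate update. At the other extreme, Karmarkar et al. (2026) need only $\tilde O(\gamma^{-2/3})$ matrix-vector products, but a single product already costs as much as the description of the answer. To our knowledge, it has remained open whether one protocol can attain both bounds.

We settle this question with an idea from distributionally robust learning. The AD-GDA algorithm of Zecchin et al. (2022) solves a minimax problem over a network by treating the two players differently. The adversary's weights are cheap to communicate and are never compressed. The model is expensive, so the nodes keep a public copy of it and compress the difference from that copy.

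Margin maximization has the same structure. The adversary weights the examples, and these weights can stay with the data. The model affects the adversary only through inner products, which sketches preserve. We show that this asymmetry permits very long *implicit* steps. The exact dual response damps the compression error, and compressing differences from a public estimate computes each step with sketches far shorter than the model.

**Table 1:** Cost of finding a separator, up to logarithmic factors. Earlier methods are applied after projecting to $\tilde O(\gamma^{-2})$ dimensions. A matrix-vector product is charged one round and one vector.

| Method | Total bits per link | Rounds |
|---|---|---|
| Perceptron (Balcan et al., 2012) | $\gamma^{-4}$ | $\gamma^{-2}$ |
| Mirror-prox (Nemirovski, 2004) | $\gamma^{-3}$ | $\gamma^{-1}$ |
| Coordinate method (Jin et al., 2018) | $\boldsymbol{\gamma^{-2}}$ | $\gamma^{-2}$ |
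| Karmarkar et al. (2026) | $\gamma^{-8/3}$ | $\boldsymbol{\gamma^{-2/3}}$ |
| SI-GDA (this work) | $\boldsymbol{\gamma^{-2}}$ | $\boldsymbol{\gamma^{-2/3}}$ |

**Contributions:**

- We prove that SI-GDA solves the hard-margin problem to accuracy $\epsilon$ with $\tilde O(\epsilon^{-2})$ bits per link in $\tilde O(\epsilon^{-2/3})$ rounds (Theorem 4.2). Standard reductions show that neither exponent can be improved (Section 5).
- For Lipschitz losses, which include soft-margin support vector machines and logistic regression, we obtain $\tilde O(\epsilon^{-2}+(\epsilon T)^{-4})$ bits in $\tilde O(T)$ rounds (Theorem 4.3). The number of bits is optimal once $T\ge\epsilon^{-1/2}$. We do not prove that this number of rounds is necessary.

## 2 Related Work

**Communication-efficient learning.** AD-GDA builds on the compressed gossip of Koloskova et al. (2019). Its guarantees depend on a compression ratio, and hence on the dimension. Yue et al. (2023) use shared sketches to obtain bounds for smooth objectives in terms of the Hessian spectrum. In the streaming model, Clarkson et al. (2012) classify with $\tilde O(\epsilon^{-2})$ space and passes. Dagan et al. (2019) show that one pass requires $\Omega(\gamma^{-4})$ bits, even if a small constant fraction of errors is allowed.

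**Matrix games.** The exponent $2/3$ appears in ball acceleration (Carmon et al., 2021) and is the deterministic matrix-vector complexity of margin maximization (Kornowski & Shamir, 2025; Karmarkar et al., 2026). From this line of work we take the idea of charging the cost of a proximal step to the distance it moves. Our dual analysis is that of optimistic online learning (Rakhlin & Sridharan, 2013).

**Sketched subproblems.** Solving a projected problem, lifting the solution through the dual and iterating is the dual random projection of Zhang et al. (2013); see also Pilanci & Wainwright (2016). Lemma A.3 is a version for the $\ell_1$ geometry that needs no rank assumption. We also use the Newton path-following of Marteau-Ferey et al. (2019), the distributed use of SVRG by Lee et al. (2017), and the random rounding of Saks & Zhou (1999).

## 3 Preliminaries

**Distributed system.** There are $m\ge2$ nodes on a known connected graph of diameter $D$. They share randomness, compute exactly, and exchange finite messages with their neighbors in synchronous time steps. The matrix $A\in\mathbb R^{n\times d}$ has one row $a_j$ per example, equal to the feature vector times minus the label, with $\|a_j\|\le1$. Node $i$ holds the rows indexed by $\mathcal J_i$, and these sets partition $[n]$. A vector $\theta$ is a *separator* if $\max_j\langle a_j,\theta\rangle<0$. The margin of the data is $\gamma^*=-\min_{\|\theta\|\le1}\max_j\langle a_j,\theta\rangle$.

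In one *round*, each node contributes a vector, and all nodes learn the sum or the entrywise maximum. On a breadth-first spanning tree this takes at most $2D$ time steps. Numbers are sent in fixed point with $\tilde O(1)$ bits, so a round on vectors of length $k$ costs $\tilde O(k)$ bits per link. Throughout, $\tilde O$ hides factors polylogarithmic in $n,m,d,1/\epsilon$ and $1/\delta$, where $\delta$ is the failure probability. A quantity known to all nodes is called *public*.

**Compressed communication.** A *sketch* with $q$ rows is a shared matrix with independent uniform entries $\pm q^{-1/2}$. It is *$\zeta$-accurate* for a finite set $X$ if, for all $x,x'\in X$ and all real coefficients $\pi_x$,
$$|\langle Sx,Sx'\rangle-\langle x,x'\rangle|\le\zeta\|x\|\|x'\|,\qquad \Big|\,\big\|S\textstyle\sum_x\pi_xx\big\|-\big\|\sum_x\pi_xx\big\|\,\Big|\le\zeta\sum_x|\pi_x|\|x\|.$$

**Minimax network loss.** For $\mu\in[0,1]$ we minimize
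$$\Phi(\theta)=\max_{\lambda\in\Lambda}g(\theta,\lambda),\qquad g(\theta,\lambda)=\langle\lambda,A\theta\rangle-c(\lambda)+\frac\mu2\|\theta\|^2 .$$
We treat two cases, each with a dual regularizer $\psi$.

- *Hard margin.* Here $\Lambda$ is the simplex, $c=0$ and $\psi(\lambda)=\ln n+\sum_j\lambda_j\ln\lambda_j$. Thus $\Phi(\theta)=\max_j\langle a_j,\theta\rangle+\frac\mu2\|\theta\|^2$.
- *Lipschitz loss.* Given a public convex 1-Lipschitz $\ell:\mathbb R\to\mathbb R$ with conjugate $\ell^*$, let $\Lambda=[-\frac1n,\frac1n]^n$, $c(\lambda)=\frac1n\sum_j\ell^*(n\lambda_j)$ and $\psi(\lambda)=\frac n2\|\lambda\|^2$. Thus $\Phi(\theta)=\frac1n\sum_j\ell(\langle a_j,\theta\rangle)+\frac\mu2\|\theta\|^2$.

In both cases $\|\lambda\|_1\le1$ and $0\le\psi\le\Gamma:=1+\ln n$ on $\Lambda$, and $\psi$ is 1-strongly convex for $\|\cdot\|_1$.

**Assumption 3.1.** $\Phi$ has a minimizer $\theta^*$ with $\|\theta^*\|\le1$.

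For $\epsilon\in(0,1)$, an *$\epsilon$-solution* consists of a vector $\bar\theta$, held by the nodes as a sum of private shares, and a public vector $\theta_o$ such that
$$\Phi(\bar\theta)\le\Phi(\theta^*)+\epsilon,\qquad\|A(\theta_o-\bar\theta)\|_\infty\le\epsilon .$$
Every node thus has a linear predictor that matches a near-optimal one on all examples. The norm of $\theta_o$ may be large. If $\bar\theta$ itself is wanted, one more round with $\tilde O(d)$ bits publishes it.

## 4 Sketched Implicit Descent/Ascent Algorithm

Fix a step size $\eta\ge1$ and let $\beta=\eta/(1+\eta\mu)$. At iteration $t$, the adversary answers a score vector $\sigma\in\mathbb R^n$ with the maximizer $\nabla\Psi_t(\sigma)$ in
$$\Psi_t(\sigma)=\max_{\lambda\in\Lambda}\{\langle\lambda,\sigma\rangle-\eta t\,c(\lambda)-\psi(\lambda)\}.$$
Each node evaluates its own coordinates of this response. Only the hard-margin case needs communication, for one normalizing constant. An implicit step requires solving an equation of the form
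$$\mathcal I_t(B,\sigma,z):\qquad u=z-\beta B^\top\nabla\Psi_t(\sigma+\eta Bu).$$
Its unique solution minimizes $\frac12\|u-z\|^2+\frac\beta\eta\Psi_t(\sigma+\eta Bu)$, and is therefore 1-Lipschitz in $z$.

The iterate $\theta^t=\sum_i\theta_i^t$ is never assembled. The nodes see it only through a public copy $\hat\theta^t$.

> **Algorithm 1: SI-GDA**
>
> **Input:** $T,\eta,\delta$. Set $\zeta^{-2}=10^4\eta^2(T+\eta)$, $\xi^{-1}=10^3\eta^3T$ and $q=\lceil C\zeta^{-2}\ln(2nT/\delta)\rceil$, with $C$ a large constant.
>
> Initialize $\theta_i^0=\hat\theta^0=0$ and $\sigma^0=0$. For $t=1,\dots,T$:
>
> 1. *Compressed implicit step.* Let $z^t=-\beta\mu\theta^{t-1}$ and draw a sketch $S_t$ with $q$ rows. Compute a public $v^t$ within distance $\xi$ of the solution $\tilde v^t$ of $\mathcal I_t(AS_t^\top,\ \sigma^{t-1}+\eta A\hat\theta^{t-1},\ S_tz^t)$.
> 2. *Ascent.* $\lambda^t=\nabla\Psi_t\big(\sigma^{t-1}+\eta A(\hat\theta^{t-1}+S_t^\top v^t)\big)$.
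> 3. *Descent.* $\theta_i^t=(1-\beta\mu)\theta_i^{t-1}-\beta\sum_{j\in\mathcal J_i}\lambda_j^ta_j$.
> 4. *Public copy.* Draw a new sketch $Q_t$ with $q$ rows and aggregate $Q_t\theta^t$. Set $\hat\theta^t=Q_t^\top Q_t\theta^t$ and $\sigma^t=\sigma^{t-1}+\eta A\hat\theta^t$.
>
> **Output:** $\bar\theta=\frac1T\sum_t\theta^t$ and $\theta_o=\frac1T\sum_t\hat\theta^t$.

To account for rounding, we allow line 3 to use $(1+\iota_t)\lambda^t$ with $|\iota_t|\le\xi$, and the aggregate in line 4 to have Euclidean error $\xi$.

### 4.1 Comparison with existing algorithms

Explicit methods such as mirror-prox require $\eta=O(1)$ and hence about $1/\epsilon$ iterations. Implicit steps allow any $\eta$, provided that $\eta T\approx1/\epsilon$. For $\eta\le T$, the sketches in Algorithm 1 have $\tilde O(\eta^2T^2)$ rows in total, however this product is split. The next lemma shows that such sketches suffice, even though the step in line 1 depends on the sketch that compresses it.

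**Lemma 4.1.** *Under Assumption 3.1, the following holds with probability at least $1-\delta/2$. Every $S_t$ is $\zeta$-accurate for the rows of $A$, and if line 1 always meets its accuracy, then*
$$\Phi(\bar\theta)-\Phi(\theta^*)\le\frac{2\Gamma}{\eta T},\qquad\|A(\theta_o-\bar\theta)\|_\infty\le\frac{\Gamma}{\eta T},\qquad\sum_{t=1}^T\|\tilde v^t\|\le7\sqrt{\Gamma T}.$$

It remains to implement line 1. Gradient methods would spend about $\eta$ rounds on it, and Newton's method would send $q^2$ numbers. We avoid both costs by keeping a running estimate and compressing its *difference* from the solution with a second sketch, which has only $\tilde O(\eta^2)$ rows.

### 4.2 Hard-Margin Loss Function

In the smaller dimension a Hessian costs $\tilde O(\eta^4)$ bits, and the number of Newton steps is governed by $\eta\|\tilde v^t\|$. The choice $\eta=\sqrt T$ balances all costs.

**Theorem 4.2.** *In the hard-margin case, under Assumption 3.1, SI-GDA with $T=\lceil(2\Gamma/\epsilon)^{2/3}\rceil$ and $\eta=\sqrt T$ returns an $\epsilon$-solution with probability at least $1-\delta$. It uses*
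$$\tilde O(\epsilon^{-2})\ \text{bits per link in total}\qquad\text{and}\qquad\tilde O(\epsilon^{-2/3})\ \text{rounds}.$$
*Given only that $\gamma^*\ge\gamma$, all nodes obtain a common separator with probability at least $1-\delta$, using $\tilde O(m\gamma^{-2})$ bits over the whole network and $\tilde O(D\gamma^{-2/3})$ time steps.*

### 4.3 Lipschitz Loss Function

For an average loss, a uniform sample of sketched examples can replace the Hessian. The sample is published once and serves every iteration, which permits longer steps.

**Theorem 4.3.** *In the Lipschitz case, under Assumption 3.1, let $1\le T\le1/\epsilon$ and $\eta=2\Gamma/(\epsilon T)$. SI-GDA returns an $\epsilon$-solution with probability at least $1-\delta$. It uses*
$$\tilde O\big(\epsilon^{-2}+(\epsilon T)^{-4}\big)\ \text{bits per link in total}\qquad\text{and}\qquad\tilde O(T)\ \text{rounds}.$$

For $T=1$ this is the cost of sending a projected sample, and it has the same order as the one-pass bound of Dagan et al. (2019). The cost then falls with the fourth power of $T$, until it reaches $\tilde O(\epsilon^{-2})$ at $T\approx\epsilon^{-1/2}$.

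## 5 Lower Bounds

The following bounds use standard arguments and serve to certify the algorithm. Part (b) combines a chain of constraints, as in Carmon et al. (2021), with pointer chasing, which Assadi et al. (2019) used for linear programming.

**Proposition 5.1.** *Fix a connected graph and a sufficiently small $\gamma$. Consider a protocol that lasts at most $\tau$ time steps and, whenever $\gamma^*\ge\gamma$, gives all nodes a common separator with probability at least $2/3$.*

*(a) If $n,d\ge\gamma^{-2}$, it sends $\Omega(m\gamma^{-2}/\log(m\tau))$ bits in the worst case. The same holds, with $\epsilon$ in place of $\gamma$, for $\epsilon$-solutions under a suitable hinge loss.*

*(b) There is a constant $c_0>0$ such that, if $\tau\le c_0D\gamma^{-2/3}$ and $d\ge n\ge(m/\gamma)^3$, it sends $\Omega(n\gamma^{4/3}/\log(m/\gamma))$ bits in the worst case.*

Up to logarithmic factors, therefore, no protocol of polynomial duration sends fewer bits than SI-GDA, and any faster one has traffic linear in the number of examples.

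## 6 Conclusion

We showed that a network can learn a large-margin separator for essentially the price of broadcasting it, with no loss in the number of rounds. The method combines an uncompressed dual variable with compressed implicit primal steps. Two questions remain open: whether the curve in Theorem 4.3 is tight for $T<\epsilon^{-1/2}$, and what the best trade-off is in dimension below $\epsilon^{-2}$.

## A Appendix

### A.1 Useful inequalities

Strong convexity of $\psi$ gives the following standard facts about conjugate functions.

**Proposition A.1.** *Let $\lambda=\nabla\Psi_t(\sigma)$ and $\lambda'=\nabla\Psi_t(\sigma')$. Then*
$$\|\lambda'-\lambda\|_1^2\le\langle\lambda'-\lambda,\sigma'-\sigma\rangle,\tag{1}$$
$$\Psi_t(\sigma')\le\Psi_t(\sigma)+\langle\lambda,\sigma'-\sigma\rangle+\tfrac12\|\sigma'-\sigma\|_\infty^2.\tag{2}$$

**Proposition A.2.** *Let $\zeta\le1$ and let $C$ be a large absolute constant.*

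*(a) A sketch with $q\ge C\zeta^{-2}\ln(2|X|/\delta)$ rows is $\zeta$-accurate for a fixed set $X$ with probability at least $1-\delta$.*

*(b) Let $Q_1,Q_2,\dots$ be fresh sketches with $q\ge C\zeta^{-2}\ln(2/\delta)$ rows. Let $x_t,x_t'$ have norm at most 1 and be determined before $Q_t$ is drawn. For each $\tau\le T$, with probability at least $1-\delta$,*
$$\Big|\sum_{t\le\tau}\langle x_t,(Q_t^\top Q_t-I)x_t'\rangle\Big|\le\zeta\sqrt T.$$

**Proof:** (a) Liaw et al. (2017) show that, for a symmetric subset $\mathcal K$ of the unit ball with Gaussian width $w$,
$$\sup_{x\in\mathcal K}\big|\|Sx\|-\|x\|\big|=O\big((w+\sqrt{\ln(2/\delta)})/\sqrt q\big)$$
with probability at least $1-\delta$. Let $\mathcal K$ be the convex hull of the vectors $\pm x/\|x\|$ for nonzero $x\in X$. Then $w\le\sqrt{2\ln(2|X|)}$, so the deviation is at most $\zeta/6$. This gives the second condition of accuracy. The first follows by polarization, applied to the half-sum and half-difference of two normalized vectors.

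(b) For a sign vector $s$, the variable $Z=\langle s,x\rangle\langle s,x'\rangle-\langle x,x'\rangle$ is a centered product of sub-Gaussian variables. Hence $\mathbb Ee^{hZ}\le e^{C_1h^2}$ for $|h|\le1/C_1$, with $C_1$ absolute. The sum equals $1/q$ times a sum of at most $qT$ martingale differences of this kind. Chernoff's bound with $h=\pm\zeta/(2C_1\sqrt T)$ gives failure probability at most $2e^{-q\zeta^2/(4C_1)}$. ∎

### A.2 Proof of Lemma 4.1

Let $u_\circ^t$ solve the uncompressed equation $\mathcal I_t(A,\sigma^{t-1}+\eta A\hat\theta^{t-1},z^t)$. It is determined before $S_t$ is drawn. Put
$$u^t=\theta^t-\theta^{t-1},\qquad e^t=A(Q_t^\top Q_t-I)\theta^t,\qquad e^0=0,\qquad M_0=5\sqrt\Gamma .$$
By a union bound, all of the following hold with probability at least $1-\delta/2$:

- Each $S_t$ is $\zeta$-accurate for the rows of $A$ together with $u_\circ^t$.
- Each $Q_t$ is $\zeta$-accurate for the rows of $A$ together with $\theta^t$. In particular, $\|e^t\|_\infty\le\zeta\|\theta^t\|$.
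- Proposition A.2(b) holds for every $\tau\le T$ with $x_t'=M_0^{-1}\theta^t\mathbf 1\{\|\theta^t\|\le M_0\}$, both for $x_t=A^\top\lambda^t$ and for each constant sequence $x_t=a_j$.

We work on this event. Note that $\eta\zeta\le1/(100\sqrt T)$ and $\eta^3\zeta^2\le10^{-4}$, and that the rows of $AS_t^\top$ and $AQ_t^\top$ have norm at most 2.

*Prediction error.* Let $\tilde u^t$ be the lift of $\tilde v^t$, as defined in Lemma A.3 below. With $\rho=1$, that lemma gives $\|u_\circ^t\|\le\frac43\|\tilde u^t\|$, and hence
$$\|\tilde v^t\|\le\tfrac83\|\tilde u^t\|,\qquad\eta\|A(S_t^\top\tilde v^t-\tilde u^t)\|_\infty\le\tfrac1{50}\|\tilde u^t\|.\tag{3}$$
By (1), replacing $\tilde v^t$ with $v^t$ changes the dual response by at most $2\eta\xi$ in $\ell_1$. Therefore $\|u^t-\tilde u^t\|\le3\eta^2\xi$.

Let $y^t=A\hat\theta^t$ and $\tilde y^t=A(\hat\theta^{t-1}+S_t^\top v^t)$. We have $\|y^t-A\theta^t-e^t\|_\infty\le2\xi$. So $y^t-\tilde y^t$ equals $e^t-e^{t-1}+A(u^t-S_t^\top v^t)$ up to $4\xi$ in each entry, and (3) yields
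$$\eta\|y^t-\tilde y^t\|_\infty\le\frac{\|\theta^t\|+\|\theta^{t-1}\|}{100\sqrt T}+\frac{\|u^t\|}{50}+10\eta^3\xi.\tag{4}$$

*Dual player.* Since $\lambda^t$ attains the maximum in $\Psi_t(\sigma^{t-1}+\eta\tilde y^t)$,
$$\Psi_t(\sigma^{t-1}+\eta\tilde y^t)\le\Psi_{t-1}(\sigma^{t-1})+\eta\big(\langle\lambda^t,\tilde y^t\rangle-c(\lambda^t)\big),$$
where $\Psi_0(0)=0$. Apply (2) to pass to $\sigma^t=\sigma^{t-1}+\eta y^t$, telescope, and bound $\Psi_\tau(\sigma^\tau)$ from below using any $\lambda\in\Lambda$ with $c(\lambda)<\infty$. This gives
$$\eta\sum_{t\le\tau}\big(\langle\lambda-\lambda^t,y^t\rangle-c(\lambda)+c(\lambda^t)\big)\le\Gamma+\frac{\eta^2}2\sum_{t\le\tau}\|y^t-\tilde y^t\|_\infty^2.\tag{5}$$

*Primal player.* Line 3 is equivalent to $u^t=-\eta((1+\iota_t)A^\top\lambda^t+\mu\theta^t)$. By convexity,
$$\eta\big(g(\theta^t,\lambda^t)-g(\theta^*,\lambda^t)\big)\le\tfrac12\big(\|\theta^{t-1}-\theta^*\|^2-\|\theta^t-\theta^*\|^2-\|u^t\|^2\big)+\eta\xi\|\theta^t-\theta^*\|.\tag{6}$$

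*Induction.* Suppose that $\|\theta^t\|\le M_0$ for all $t<\tau$, and let $M=\max\{M_0,\|\theta^\tau\|\}\ge5$. The martingale bounds at time $\tau-1$ and the bound on $e^\tau$ give, for all $\lambda\in\Lambda$,
$$\eta\Big|\sum_{t\le\tau}\langle\lambda-\lambda^t,e^t\rangle\Big|\le2\eta\zeta\sqrt TM_0+2\eta\zeta M\le0.04M.$$
The rounding errors in $y^t$ and in (6) contribute at most $\eta\xi T(M+5)\le0.01M$. By (4), the last term of (5) is at most $0.001(M^2+\sum_{t\le\tau}\|u^t\|^2)$.

Add (5) to the sum of (6) over $t\le\tau$ and maximize over $\lambda$. Let $\bar\theta^\tau$ be the average of the first $\tau$ iterates. Jensen's inequality and $g(\theta^*,\lambda^t)\le\Phi(\theta^*)$ give
$$\eta\tau\big(\Phi(\bar\theta^\tau)-\Phi(\theta^*)\big)+\tfrac12\|\theta^\tau-\theta^*\|^2+0.49\sum_{t\le\tau}\|u^t\|^2\le\Gamma+\tfrac12+0.05M+0.001M^2\le0.08M^2.\tag{7}$$
Every term on the left is nonnegative. If $\|\theta^\tau\|>M_0$, the second term is at least $\frac12(M-1)^2\ge0.32M^2$, a contradiction. Hence $M=M_0$ for every $\tau$, and the right side of (7) equals $2\Gamma$.

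Taking $\tau=T$ proves the first claim and shows that $\sum_t\|u^t\|^2\le5\Gamma$. The third claim then follows from (3) and Cauchy–Schwarz. Finally, the martingale bounds give $\|A(\theta_o-\bar\theta)\|_\infty\le M_0\zeta/\sqrt T+2\xi\le\Gamma/(\eta T)$. ∎

**Lemma A.3.** *Let the rows of $B$ have norm at most $\rho$, where $\rho\ge1$, and let $u$ solve $\mathcal I_t(B,\sigma,z)$. Let $S$ be $\zeta$-accurate for these rows together with $u$, and suppose that $\chi:=\rho\eta\zeta\le1/4$. Let $\tilde v$ solve $\mathcal I_t(BS^\top,\sigma,Sz)$, and define its lift*
$$\tilde u=z-\beta B^\top\nabla\Psi_t(\sigma+\eta BS^\top\tilde v).$$
*Then*
$$\|\tilde u-u\|\le\tfrac14\|u\|,\qquad\|\tilde v\|\le2\|u\|,\qquad\|B(S^\top\tilde v-\tilde u)\|_\infty\le\rho(\zeta+\chi^2)\|u\|.$$

**Proof:** By definition, $\tilde v=S\tilde u$. Let $\pi=\nabla\Psi_t(\sigma+\eta BS^\top\tilde v)-\nabla\Psi_t(\sigma+\eta Bu)$, so that $\tilde u-u=-\beta B^\top\pi$. By (1),
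$$\|\pi\|_1^2\le\eta\langle B^\top\pi,S^\top S\tilde u-u\rangle=\eta\langle\pi,B(S^\top S-I)u\rangle-\eta\beta\|SB^\top\pi\|^2.$$
Since $\beta\le\eta$, accuracy gives $\|\pi\|_1^2+\beta^2\|SB^\top\pi\|^2\le\chi\|\pi\|_1\|u\|$. Consequently,
$$\|\pi\|_1\le\chi\|u\|,\qquad\beta\|SB^\top\pi\|\le\chi\|u\|/2 .$$
The three claims now follow from
$$\beta\|B^\top\pi\|\le\beta\|SB^\top\pi\|+\beta\rho\zeta\|\pi\|_1\le(\chi/2+\chi^2)\|u\|,$$
$$\|\tilde v\|\le\|Su\|+\beta\|SB^\top\pi\|\le(1+\zeta+\chi/2)\|u\|,$$
$$\|B(S^\top S-I)\tilde u\|_\infty\le\rho\zeta\|u\|+\beta\rho^2\zeta\|\pi\|_1 .\qquad∎$$

### A.3 Proof of Theorem 4.2: Hard-margin case

One round publishes $S_tz^t$ within $\xi/2$, which moves the solution of line 1 by at most $\xi/2$. We then apply Lemma A.4, proved below, with failure probability $\delta/(2T)$. Since $\eta T\ge2\Gamma/\epsilon$, Lemma 4.1 shows that the output is an $\epsilon$-solution. It also bounds the number of rounds by
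$$\sum_t\tilde O(1+\eta\|\tilde v^t\|)=\tilde O(T+\eta\sqrt T)=\tilde O(T).$$
Each round costs $\tilde O(q+\eta^4)=\tilde O(T^2)$ bits per link, for a total of $\tilde O(T^3)=\tilde O(\epsilon^{-2})$.

Now suppose only that $\gamma^*\ge\gamma$. Run the algorithm in parallel for all $\mu\in\{1,\frac12,\frac14,\dots\}\cap[\gamma,1]$ with $\epsilon=\gamma/10$, and stop any run that exceeds the budgets above. One of these values satisfies $\gamma^*\le\mu<2\gamma^*$. For that value, $\|\theta^*\|=\gamma^*/\mu\le1$ and $\Phi(\theta^*)=-(\gamma^*)^2/(2\mu)\le-\gamma/4$. Hence
$$\max_j\langle a_j,\theta_o\rangle\le-\gamma/4+2\epsilon<0 .$$
A final round, with one bit per run, identifies a separator. Only the $m-1$ links of the spanning tree are used. ∎

**Lemma A.4.** *In the hard-margin case, let $B\in\mathbb R^{n\times q}$ have rows of norm at most 2. Suppose that $z$ is public and that each node knows its rows of $B$ and its entries of $\sigma$. With probability at least $1-\delta$, the solution $u$ of $\mathcal I_t(B,\sigma,z)$ can be published within $\xi/2$ in $\tilde O(1+\eta\|u\|)$ rounds, each costing $\tilde O(q+\eta^4)$ bits per link.*

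**Proof:** We keep a public estimate $v$, initially 0. The difference $u-v$ solves $\mathcal I_t(B,\sigma+\eta Bv,z-v)$. Draw a fresh sketch $R$ with $p=\tilde O(\eta^2)$ rows. By Proposition A.2(a), we may take it to be $1/(8\eta)$-accurate for the rows of $B$ together with $u-v$.

Lemma A.3 applies with $\rho=2$. The sketched equation has rows of norm at most 3 and a solution of norm at most $2\|u-v\|$. Solve it within $\xi'=\xi/(100\eta^2)$ by Lemma A.5, aggregate the lift, and add it to $v$. By (1), the inexact solution changes the lift by at most $6\eta^2\xi'$. Including rounding, the new estimate satisfies
$$\|v^+-u\|\le\tfrac14\|v-u\|+\tfrac\xi4.$$
The error thus never exceeds $\max\{\|u\|,\xi\}$. Since $\|u\|\le\|z\|+2\eta$, it falls below $\xi/2$ after $\tilde O(1)$ repetitions. A union bound over these repetitions completes the proof. ∎

**Lemma A.5.** *In the same setting, but with rows $b_j\in\mathbb R^p$ of norm at most 3, the solution $w_1$ can be published within $\xi'$ in $\tilde O(1+\eta\|w_1\|)$ rounds, each costing $\tilde O(p^2)$ bits per link.*

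**Proof:** For $\alpha\ge1$, let $w_\alpha$ minimize
$$F_\alpha(w)=\tfrac\beta\eta\Psi_t(\sigma+\eta Bw)-\langle z,w\rangle+\tfrac\alpha2\|w\|^2.$$
Then $\|w_\alpha\|\le\|w_1\|$. A gradient or Hessian takes two rounds: one for the largest score, and one for the sums weighted by the exponentials of the shifted scores. With $\lambda$ the dual response at $w$,
$$x^\top\nabla^2F_\alpha(w)x=\alpha\|x\|^2+\beta\eta\min_{s\in\mathbb R}\sum_j\lambda_j(\langle b_j,x\rangle-s)^2.$$
Let $r=1/(50\eta)$. Moving $w$ by at most $3r$ changes each $\lambda_j$, and hence this quadratic form, by a factor between $e^{-0.36}$ and $e^{0.36}$.

A *stage* starts at a point $w^0$ with $\|\nabla F_\alpha(w^0)\|\le\alpha r$. Publish a symmetric $H$ within $0.01$ of $\nabla^2F_\alpha(w^0)$ in operator norm. Then $H\succeq0.99\alpha I$, and $\frac12H\preceq\nabla^2F_\alpha\preceq\frac32H$ on the ball of radius $3r$ around $w^0$. Iterate
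$$w^{k+1}=w^k-H^{-1}\nabla F_\alpha(w^k),$$
with gradients computed within $\xi''$, and let $\nu_k=\|H^{-1/2}\nabla F_\alpha(w^k)\|$. While the iterates stay in the ball, integrating the Hessian along a step gives $\nu_{k+1}\le\nu_k/2+2\xi''$. Moreover, $\nu_0\le1.01\sqrt\alpha\,r$, and step $k$ has length at most $1.01\nu_k/\sqrt\alpha+2\xi''$. By induction, the first $k$ steps have total length at most $2.05r+O(k\xi'')$, so they stay in the ball. With $\xi''$ inverse polynomial, $\tilde O(1)$ steps reach a point $w$ with $\|\nabla F_\alpha(w)\|\le\xi'\le r/2$. In particular, $\|w-w_\alpha\|\le\xi'$.

If $\alpha=1$, we stop. Otherwise let
$$\alpha'=\max\Big\{1,\ \alpha\Big/\Big(1+\frac r{2(r+\|w\|)}\Big)\Big\}.$$
Then $\|\nabla F_{\alpha'}(w)\|\le r/2+(\alpha-\alpha')\|w\|\le\alpha'r$, so the next stage can start at $w$. The first stage starts at 0 with $\alpha=(3\eta+\|z\|)/r$. Since $\|w\|\le\|w_1\|+r$ at the end of every stage, there are $\tilde O(1+\|w_1\|/r)$ stages. ∎

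### A.4 Proof of Theorem 4.3: Lipschitz case

By Lemma 4.1 and Lemma A.6 below, the output is an $\epsilon$-solution after $\tilde O(T)$ rounds. The number of bits per link is
$$\tilde O(Tq+\eta^4)=\tilde O(\eta^2T^2+\eta^3T+\eta^4)=\tilde O(\eta^2T^2+\eta^4),$$
which is the stated bound. ∎

**Lemma A.6.** *In the Lipschitz case, after one initial round of $\tilde O(\eta^4)$ bits per link, each execution of line 1 can be carried out in $\tilde O(1)$ rounds of $\tilde O(q)$ bits. Outside an event of probability $\delta/2$, line 1 meets its accuracy whenever $S_t$ is $\zeta$-accurate for the rows of $A$.*

**Proof:** *Compressing the difference.* Write line 1 as $\mathcal I_t(B,\sigma,z)$ with $B=AS_t^\top$, and publish $z$ as in Appendix A.3. Let $\kappa=\eta\beta\in[\frac12,\eta^2]$. By the optimality conditions, the solution is $z-\beta B^\top\tilde\lambda$, where $\tilde\lambda$ minimizes over $\Lambda$ the function
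$$\eta t\,c(\lambda)-\langle\sigma+\eta Bz,\lambda\rangle+\tfrac12\lambda^\top H\lambda,\qquad H=nI+\kappa BB^\top.$$
At the start of the run, draw one sketch $R$ with $p=\tilde O(\eta^2)$ rows. With probability at least $1-\delta/4$, it is $1/(2\eta)$-accurate for the rows of $A$. With $E=AR^\top$ we then have, for all $\lambda$,
$$\big|\|B^\top\lambda\|-\|E^\top\lambda\|\big|\le\|\lambda\|_1/\eta\le\sqrt n\|\lambda\|/\eta .$$
Therefore $\tilde H=3(nI+\kappa EE^\top)$ satisfies $H\preceq\tilde H\preceq9H$. The proximal gradient map in the $\tilde H$-norm is
$$\lambda^+=\arg\min_{\lambda'\in\Lambda}\Big\{\eta t\,c(\lambda')-\langle\omega,\lambda'\rangle+\tfrac12\lambda'^\top\tilde H\lambda'\Big\},\qquad\omega=\sigma+\eta Bz+(\tilde H-H)\lambda.\tag{8}$$
It is an $8/9$-contraction in that norm, with fixed point $\tilde\lambda$. Starting from 0, it thus suffices to apply it $\tilde O(1)$ times with inverse polynomial error, and then to aggregate $B^\top\lambda$. Each node obtains its entries of $\omega$ from one round that aggregates $B^\top\lambda$ and $E^\top\lambda$.

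*Solving (8).* Let
$$\varphi(s)=\max_{|x|\le1}\{xs-\eta t\,\ell^*(x)-\tfrac32x^2\}.$$
This function is convex, and $\varphi'$ is bounded by 1 and $\frac13$-Lipschitz. The optimality conditions of (8) give $n\lambda_j^+=\varphi'(\omega_j+\langle Ra_j,w\rangle)$, where $w=-3\kappa E^\top\lambda^+$ is the minimizer of
$$F(w)=\frac1n\sum_j\Big(\varphi(\omega_j+\langle Ra_j,w\rangle)+\frac{\|w\|^2}{6\kappa}\Big).$$
The summands are convex and $L$-smooth with $L=1+1/(3\kappa)$, and $F$ is $1/(3\kappa)$-strongly convex. Under these conditions, an epoch of SVRG with step $1/(10L)$, one full gradient and $\lceil150\kappa L\rceil=O(\eta^2)$ uniformly sampled indices halves the expected suboptimality (Johnson & Zhang, 2013, Theorem 1). Initially $F(0)-\min F\le4\kappa$. By Markov's inequality, $\tilde O(1)$ epochs give any inverse polynomial accuracy and failure probability.

We use the same SVRG randomness in every call. The $\tilde O(\eta^2)$ sampled vectors $Ra_j$ are published once, at a cost of $\tilde O(\eta^4)$ bits. A call then publishes the sampled entries $\omega_j$ and one full gradient per epoch, and all nodes simulate the stochastic steps locally. A stochastic step is nonexpansive in the iterate. It is polynomially Lipschitz in the epoch's anchor point and in the transmitted numbers, because the norm of the iterate grows by only $O(1)$ per step. Rounding errors therefore grow by a polynomial factor per epoch, and $\tilde O(1)$ bits of precision suffice.

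*Reusing the sample.* There are $N=\tilde O(T)$ calls. Each rounds its result to a grid with a fresh, uniformly random shared shift. The spacing $h$ is inverse polynomial and small enough for (8).

Consider the ideal run in which every call returns the rounded *exact* minimizer. Its inputs are independent of the SVRG randomness. On each of these inputs, SVRG comes within $h'=h\delta/(16pN)$ of the minimizer, except with probability $\delta/(8N)$. The minimizer lies within $h'$ of a cell boundary with probability at most $2ph'/h=\delta/(8N)$. Outside these events, whose total probability is at most $\delta/4$, induction over the calls shows that the real and ideal runs coincide. ∎

### A.5 Proof of Proposition 5.1

(a) Let $N=\lfloor\gamma^{-2}\rfloor$ and let $s\in\{\pm1\}^N$ be uniform. Give one node the rows $s_j\mathbf e_j$ for $j\le N$, where $\mathbf e_j$ are the coordinate vectors. The margin is $N^{-1/2}$, and any separator determines $s$.

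For the Lipschitz case, take $N=\lfloor1/(400\epsilon^2)\rfloor$, $\mu=0$ and $\ell(x)=\max\{0,x+N^{-1/2}\}$. The optimum is 0 and $\theta_o$ has average loss at most $2\epsilon$, so it gives all but $N/10$ of the signs.

In both cases, Fano's inequality shows that the messages received by each other node carry at least $N/3-1$ bits of information about $s$. These messages can be encoded by listing each received bit with its sender and time step, at a cost of $O(\log(m\tau))$ per bit. Each of the $m-1$ nodes therefore receives $\Omega(N/\log(m\tau))$ bits in expectation.

(b) In pointer chasing, Alice and Bob hold maps $f_A,f_B:[N]\to[N]$. Let $p_0=1$ and $p_k=f_k(p_{k-1})$, where $f_k=f_A$ for odd $k$ and $f_k=f_B$ for even $k$. A protocol with $K$ messages, in which Bob speaks first, needs $\Omega(N/K)-K\log_2N$ bits to compute the parity of $p_K$ with error $1/3$ (Yehudayoff, 2020).

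Take $K=\lfloor(\sqrt6\gamma)^{-2/3}\rfloor-2$, $N=\lfloor(n-1)/(K+1)\rfloor$ and $\alpha=(K+2)^{-3/2}$. Let $\mathbf e_*$ and $\mathbf e_{k,v}$, for $0\le k\le K$ and $v\in[N]$, be orthonormal. The rows of $A$ are $-1/\sqrt3$ times the vectors
$$\mathbf e_{0,1}-(K+1)\alpha\mathbf e_*,\qquad\mathbf e_{k,f_k(v)}-\mathbf e_{k-1,v}+\alpha\mathbf e_*\quad(k\in[K],\,v\in[N]),\qquad\alpha\mathbf e_*-\mathbf e_{K,v}\quad(v\text{ odd}).$$
If $p_K$ is odd, the $K+2$ vectors along the path sum to zero, so no separator exists. If $p_K$ is even, then $\mathbf e_*+(K+2)\alpha\sum_{k=0}^K\mathbf e_{k,p_k}$ has norm at most $\sqrt2$ and inner product at least $\alpha$ with every listed vector. In that case $\gamma^*\ge\alpha/\sqrt6\ge\gamma$.

Place the rows that depend on $f_B$ at one node, Bob's, and all other rows at a node at distance $D$, Alice's. A party who knows the other node's outgoing messages up to step $s$ can compute those of its own node up to step $s+D$. So $\lceil\tau/D\rceil+1$ alternating messages simulate the network. With two more messages, the parties check that each output separates the local rows, and compare the outputs by a shared random hash. They answer "even" if all checks pass. They answer "odd" otherwise, or if the simulation exceeds the protocol's bit budget $\mathcal B$.

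The error is at most $1/3$, and for small $c_0$ there are at most $K$ messages. Hence
$$O\big((\mathcal B+K)\log(m\tau)\big)\ge\Omega(N/K)-K\log_2N .$$
For $n\ge(m/\gamma)^3$, this gives $\mathcal B=\Omega(n\gamma^{4/3}/\log(m/\gamma))$. ∎
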